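\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\htwo}[1]{\left\|#1\right\|_{H_2}}
\newcommand{\hinf}[1]{\left\|#1\right\|_{H_\infty}}

\title{SHARP CONDITIONS FOR BACKWARD STABILITY IN MODEL REDUCTION OF
BILINEAR DYNAMICAL SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large bilinear dynamical systems are often reduced by the bilinear iterative
rational Krylov algorithm (BIRKA) or by its truncated variant (TBIRKA), with the
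inner linear systems solved only approximately. Backward stability then has two
conditions. The computed model should be the exact output for a system whose
state matrix is $A+F$, and that system should be within
$\mathcal{O}(\|F\|_2)$ of the original in the $H_2$-norm. Choudhary and Ahuja
gave a sufficient criterion for the second condition in TBIRKA.

We determine when the second condition holds, for multi-input multi-output
systems with nonzero input and output matrices and no eigenvalue of $A$ on the
imaginary axis. Apart from the threshold radii themselves, we decide on which
balls of perturbations it holds, and on which it holds uniformly in the
truncation index. We also find the exact exponential growth rate of its
constant. When $\|F\|_2\|(sI-A)^{-1}\|_{H_\infty}<1$, we give an explicit error
bound and prove that it is the exact worst case for its parameters.

We then prove the first condition for a whole run and an arbitrary linear
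solver. For a fixed number of steps, almost every input, and sufficiently small
residuals, a single $F$ of the order of the residuals reproduces the computed
model. The constant depends on the input. It is uniform over all sufficiently
long runs if the exact iteration converges to an attracting fixed point that
satisfies a regularity condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bilinear dynamical system is a linear system with additional products of the
state and the input. Such systems come from discretized partial differential
equations whose coefficients are controlled, and from approximations of
nonlinear systems. Their order is often too large for repeated simulation.
Model order reduction (MOR) replaces them by small systems with a similar
input-output behaviour.

For linear systems, a standard interpolatory MOR method is the iterative
rational Krylov algorithm (IRKA) \cite{GAB}. Benner and Breiten extended it to
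bilinear systems as BIRKA \cite{BB}. Flagg and Gugercin proposed TBIRKA
\cite{FG}, which keeps only $M$ terms of the Volterra series. All three
algorithms spend most of their time on large linear systems. When these are
solved iteratively, one wants to know that the result is still the exact
reduction of a nearby system. This is backward stability \cite{TB}.

Beattie, Gugercin and Wyatt \cite{BGW} studied this question for linear systems.
If the residuals satisfy Petrov-Galerkin conditions, they construct a
perturbation $F$ of the state matrix $A$, of rank at most twice the reduced
order, that explains the computed model. They also bound the effect of $F$ in
the $H_2$-norm. Beattie, Drma\v{c} and Gugercin \cite{BDG} gave a backward error
interpretation of stopping IRKA before convergence. For BIRKA, Choudhary and
Ahuja \cite{CA18} divided the analysis into two conditions: the existence of
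$F$, and the closeness of the perturbed system to the original one. They
obtained the first from Petrov-Galerkin solves. For the second, they bounded the
\emph{squared} $H_2$-error by $\mathcal{O}(\|F\|_2)$ under norm restrictions.
In \cite{CA19} they treated TBIRKA, where they require further orthogonality of
the residuals. The main theorem there is a sufficient criterion for the second
condition, with an unspecified constant, and necessary conditions are listed as
future work. In these bilinear analyses the interpolation data are held fixed,
so $F$ accounts for one pass of the iteration.

We improve the main theorem of \cite{CA19} in two ways, assuming only that $A$
has no imaginary eigenvalue and that the input and output matrices are nonzero.
First, for $\|F\|_2\hinf{(sI-A)^{-1}}<1$, we find the exact worst-case error in
terms of four norms of the data, for every $M\le\infty$
(Theorem~\ref{thm:optimal}). Second, for each individual system, we find the
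threshold radius of perturbations for the second condition, the threshold for a
constant independent of $M$, and the exact exponential growth rate of the
constant (Theorem~\ref{thm:iff}). No controllability or observability is assumed.

These results are useful only if $F$ is small, so we also bound $F$ by the
residuals. For each number of steps and almost every input, one perturbation
explains the entire run, whatever solver is used, once the residuals are small
enough (Theorem~\ref{thm:run}). Some inputs must be excluded, even for
Petrov-Galerkin solvers (Example~\ref{ex:sqrt}). We take the form of the
perturbation from \cite{BGW}, and the idea of treating the subsystems one at a
time from \cite{CA19}. Stability radii \cite{HP} and the positive operators
associated with bilinear Gramians \cite{Damm,ZL} are standard tools.

Section~\ref{sec:background} recalls the algorithms and the result to be
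improved. Section~\ref{sec:second} treats the second condition and
Section~\ref{sec:first} the first. Section~\ref{sec:conclusions} concludes.
Our notation is as follows.
\begin{enumerate}
\item[a.] For a matrix function $Y$ of $k$ frequencies,
\[
\htwo{Y}^2=\frac{1}{(2\pi)^k}\int_{\R^k}
\|Y(i\omega_1,\ldots,i\omega_k)\|_{\mathrm F}^2\,d\omega\in[0,\infty],
\]
and $\hinf{Y}$ is the supremum of $\|Y(i\omega_1,\ldots,i\omega_k)\|_2$.
As in \cite{CA19}, both norms are taken on the imaginary axis.
\item[b.] A matrix is \emph{hyperbolic} if it has no eigenvalue on the imaginary
axis, and \emph{Hurwitz} if all its eigenvalues have negative real part.
\item[c.] System matrices and perturbations are real. The $j$th unit vector is
$e_j$, and $\succeq$ is the semidefinite order. The letters $c,c',c_1,\ldots$
denote positive constants.
\end{enumerate}

\section{Background}\label{sec:background}

We consider the system
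\begin{equation}\label{eq:system}
\zeta:\quad \dot x=Ax+\sum_{j=1}^m N_jxu_j+Bu,\qquad y=Cx,
\end{equation}
with $A,N_j\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$.
Put $\K(s)=sI-A$. For a function $Y(s_1,\ldots,s_k)$ with $n$ rows and a matrix
$Z\in\R^{n\times n}$, define a function of one more frequency by
\[
\G_ZY=(s_{k+1}I-Z)^{-1}\,[\,N_1Y,\ \ldots,\ N_mY\,].
\]
The subsystem transfer functions of $\zeta$ are
\[
H_k=CX_k,\qquad X_1=\K^{-1}(s_1)B,\qquad X_k=\G_AX_{k-1}.
\]
For $1\le M\le\infty$, the system $\zeta^M$ consists of the $H_k$ with $k\le M$,
and $\htwo{\zeta^M}^2=\sum_{k\le M}\htwo{H_k}^2$. Thus $\zeta^\infty=\zeta$.
A tilde means that $A$ has been replaced by $A+F$.

The algorithms work with a guess $g=(\check A,\check N_j,\check B,\check C)$ of
order $r$, where $1\le r<n$. A guess defines two operators on $\R^{n\times r}$,
\[
\Sy X=-AX-X\check A^T,\qquad \Nn X=\sum_j N_jX\check N_j^T .
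\]
Their adjoints for the Frobenius inner product are $\Sy^*$ and $\Nn^*$.

\medskip
\noindent\textbf{Algorithm 1} (TBIRKA \cite{FG}). Start from a guess $g_0$ and
repeat the following step.
\begin{enumerate}
\item[a.] Solve $\Sy V_1=B\check B^T$ and $\Sy^*W_1=C^T\check C$.
\item[b.] For $k=2,\ldots,M$, solve $\Sy V_k=\Nn V_{k-1}$ and
$\Sy^*W_k=\Nn^*W_{k-1}$.
\item[c.] Put $V=\sum_kV_k$ and $W=\sum_kW_k$. Let $V_r$ and $W_r$ be
orthonormal bases of their ranges, and let $U_r=(W_r^TV_r)^{-1}W_r^T$.
\item[d.] Replace the guess by $(U_rAV_r,\ U_rN_jV_r,\ U_rB,\ CV_r)$.
\end{enumerate}

By $M=\infty$ we mean BIRKA \cite{BB}, which obtains $V$ and $W$ from
$(\Sy-\Nn)V=B\check B^T$ and $(\Sy-\Nn)^*W=C^T\check C$. A step is
\emph{defined} if the operator being inverted and the matrix $W^TV$ are
nonsingular. The last guess is the reduced system.

The \emph{first condition} of backward stability asks for a matrix $F$ such that
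the exact algorithm, applied with $A+F$, returns the system that the inexact
algorithm returned for $A$. The \emph{second condition} asks that
$\htwo{\zeta^M-\widetilde\zeta^M}=\mathcal{O}(\|F\|_2)$. Its best constant on a
ball of radius $\varepsilon$ is
\[
\Lip_M(\varepsilon)=\sup_{0<\|F\|_2\le\varepsilon}
\frac{\htwo{\zeta^M-\widetilde\zeta^M}}{\|F\|_2}.
\]
This is nondecreasing in $M$ and in $\varepsilon$, and
$\Lip_\infty=\sup_{M<\infty}\Lip_M$. The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 8]{CA19}}]\label{thm:old}
Let $m=p=1$ and $M<\infty$. If $\|F\|_2<1$ and $\hinf{\K^{-1}}<1$, then
$\htwo{H_M-\widetilde H_M}^2=\mathcal{O}(\|F\|_2^2)$.
\end{theorem}

The estimates in \cite[Lemma 7]{CA19} contain the factor $\hinf{\K}$, which is
infinite because $\|\K(i\omega)\|_2\ge|\omega|-\|A\|_2$. We therefore do not use
them. Theorem~\ref{thm:old} will follow from Theorem~\ref{thm:optimal}.

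For hyperbolic $Z$, define an operator on Hermitian $n\times n$ matrices by
\[
\T_Z(Y)=\frac1{2\pi}\int_\R(i\omega I-Z)^{-1}
\Big(\sum_jN_jYN_j^T\Big)(i\omega I-Z)^{-*}\,d\omega .
\]
Let $\varrho(Z)$ be the square root of its spectral radius. Both $\T_Z$ and
$\varrho(Z)$ are continuous in $Z$. The operator preserves the semidefinite
order, and $-\|Y\|_2I\preceq Y\preceq\|Y\|_2I$. Hence, in the operator norm
induced by $\|\cdot\|_2$,
\begin{equation}\label{eq:positive}
\|\T_Z^l(I)\|_2=\|\T_Z^l\|\ge\varrho(Z)^{2l}.
\end{equation}
The substitution $\omega=t\xi$ gives
\begin{equation}\label{eq:scaling}
\varrho(tZ)=t^{-1/2}\varrho(Z)\qquad(t>0).
\end{equation}
If $Z$ is Hurwitz, Plancherel's theorem gives
$\T_Z(Y)=\int_0^\infty e^{Zt}(\sum_jN_jYN_j^T)e^{Z^Tt}\,dt$.
We call \eqref{eq:system} \emph{mean-square stable} if $A$ is Hurwitz and
$\varrho(A)<1$; see \cite{Damm} for equivalent definitions.

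\section{Characterizing the Second Condition of Backward Stability}
\label{sec:second}

Throughout this section $A$ is hyperbolic. We first bound each subsystem error
(Lemmas~\ref{lem:gram} and~\ref{lem:upper}) and show that the bound cannot be
lowered (Lemma~\ref{lem:sharp}). This gives Theorem~\ref{thm:optimal}. We then
fix a system and derive upper and lower estimates with matching exponential
rates (Lemmas~\ref{lem:ball} and~\ref{lem:lower}). These give
Theorem~\ref{thm:iff}.

Let $Q=\frac1{2\pi}\int_\R\K^{-*}(i\omega)\K^{-1}(i\omega)\,d\omega$, and put
\[
\kappa=\hinf{\K^{-1}},\qquad \theta=\kappa\|F\|_2,\qquad
\beta=\htwo{\K^{-1}B},\qquad \nu=\Big\|\sum_jN_j^TQN_j\Big\|_2^{1/2}.
\]
For Hurwitz $A$, the single Lyapunov equation $A^TQ+QA+I=0$ yields both $\nu$
and $\beta^2=\tr(B^TQB)$. For a function $Y$ of $k$ frequencies, write
$\Gamma(Y)=(2\pi)^{-k}\int_{\R^k}YY^*\,d\omega$, so that
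$\htwo{Y}^2=\tr\Gamma(Y)$.

\begin{lemma}\label{lem:gram}
Let $Z$ be hyperbolic and $\htwo{Y}<\infty$. Then
$\Gamma(\G_ZY)=\T_Z(\Gamma(Y))$, and
\[
\htwo{\G_Z^lY}^2\le n\|\T_Z^l\|\htwo{Y}^2,\qquad
\htwo{\G_AY}\le\nu\htwo{Y}.
\]
\end{lemma}

\begin{proof}
The identity follows by integrating first over the variables of $Y$. It gives
\[
\htwo{\G_Z^lY}^2=\tr\T_Z^l(\Gamma(Y))\le n\|\T_Z^l\|\,\|\Gamma(Y)\|_2
\le n\|\T_Z^l\|\tr\Gamma(Y).
\]
It also gives
$\htwo{\G_AY}^2=\tr\big(\sum_jN_j^TQN_j\,\Gamma(Y)\big)\le\nu^2\tr\Gamma(Y)$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\theta<1$, then $A+F$ is hyperbolic and, for every $k\ge1$,
\begin{equation}\label{eq:kernel}
\htwo{H_k-\widetilde H_k}\le\|C\|_2\,\beta\,\nu^{k-1}
\big((1-\theta)^{-k}-1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=(1-\theta)^{-1}$. By the Neumann series, $E=(I-\K^{-1}F)^{-1}$ exists
on the imaginary axis, with $\hinf{E}\le\mu$ and $\hinf{E-I}\le\mu-1$. Thus
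$A+F$ is hyperbolic and $\widetilde\K^{-1}=E\K^{-1}$. It follows that
\[
\widetilde X_1=E(s_1)X_1,\qquad
\widetilde X_k=E(s_k)\,\G_A\widetilde X_{k-1}.
\]
By Lemma~\ref{lem:gram}, $\htwo{\widetilde X_k}\le\beta\nu^{k-1}\mu^k$.

Let $\Delta_k=\htwo{\widetilde X_k-X_k}$. Then $\Delta_1\le\beta(\mu-1)$.
For $k\ge2$,
\[
\widetilde X_k-X_k=(E(s_k)-I)\,\G_A\widetilde X_{k-1}
+\G_A(\widetilde X_{k-1}-X_{k-1}),
\]
so $\Delta_k\le(\mu-1)\beta\nu^{k-1}\mu^{k-1}+\nu\Delta_{k-1}$. Induction gives
$\Delta_k\le\beta\nu^{k-1}(\mu^k-1)$. Multiplying by $\|C\|_2$ proves
\eqref{eq:kernel}.
\end{proof}

For $k=1$ this is essentially the estimate of \cite[Theorem 4.3]{BGW}. To
approach equality for all $k$ at once, we feed a narrow-band filter into a
wide-band stage of gain one, and let $F$ close a loop around that stage.

\begin{lemma}\label{lem:sharp}
Prescribe positive values of $\|C\|_2$, $\beta$, $\nu$, and a value
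$\theta\in(0,1)$. There is a family of systems and perturbations with exactly
these values, and with $n=3$, $m=p=1$ and $A$ Hurwitz, along which the left side
of \eqref{eq:kernel} tends to the right side for every $k$.
\end{lemma}

\begin{proof}
For $t\ge1$ let
\[
A=\begin{bmatrix}-t^2&0&0\\ t&-t^3&0\\ 0&t^6&-t^3\end{bmatrix},\qquad
q(s)=\frac{t^6}{(s+t^3)^2},\qquad h(s)=\frac{t\,q(s)}{s+t^2}.
\]
Then
\[
\K^{-1}(s)=\begin{bmatrix}
\frac1{s+t^2}&0&0\\[2pt]
\frac{t}{(s+t^2)(s+t^3)}&\frac1{s+t^3}&0\\[2pt]
h(s)&q(s)&\frac1{s+t^3}\end{bmatrix}.
\]
On the imaginary axis $|q|\le1=q(0)$, and every other entry has modulus at most
$1/t$. Hence $\kappa\ge1$ and $\kappa\to1$ as $t\to\infty$.

With $\omega=t^2\xi$ we have
\begin{equation}\label{eq:subst}
q(i\omega)=(1+i\xi/t)^{-2}\to1,\qquad
|h(i\omega)|^2\,d\omega=|q(i\omega)|^2\frac{d\xi}{1+\xi^2}.
\end{equation}
So $\htwo{h}^2\to1/2$. The other two entries of the first column have squared
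$H_2$-norm at most $1/(2t^2)$. Therefore $\sigma=\htwo{\K^{-1}e_1}$ satisfies
$\sigma^2\to1/2$.

Let $\gamma$ be the prescribed value of $\|C\|_2$, and take
\[
B=\frac\beta\sigma e_1,\qquad N_1=\frac\nu\sigma e_1e_3^T,\qquad
C=\gamma e_3^T,\qquad F=\frac\theta\kappa e_2e_3^T .
\]
Since $e_1^TQe_1=\sigma^2$, all four parameters have the prescribed values. We
have $H_k=\gamma\beta\nu^{k-1}\sigma^{-k}\prod_{j\le k}h(s_j)$. By the
Sherman-Morrison formula, $e_3^T\widetilde\K^{-1}e_1=h/(1-\theta q/\kappa)$.
Writing $q_j=q(it^2\xi_j)$ and using \eqref{eq:subst}, we get
\[
\htwo{H_k-\widetilde H_k}^2=
\frac{\gamma^2\beta^2\nu^{2k-2}}{(2\pi\sigma^2)^k}
\int_{\R^k}\Big|\prod_{j=1}^k\frac1{1-\theta q_j/\kappa}-1\Big|^2
\prod_{j=1}^k\frac{|q_j|^2\,d\xi_j}{1+\xi_j^2}.
\]
Here $|\theta q_j/\kappa|\le\theta$ and $2\pi\sigma^2\to\pi$. By dominated
convergence, the limit is
$\gamma^2\beta^2\nu^{2k-2}((1-\theta)^{-k}-1)^2$.
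\end{proof}

\begin{theorem}\label{thm:optimal}
Let $A$ be hyperbolic, $0<\theta<1$ and $1\le M\le\infty$. Then
\begin{equation}\label{eq:optimal}
\htwo{\zeta^M-\widetilde\zeta^M}^2\le\|C\|_2^2\,\beta^2
\sum_{k=1}^M\nu^{2k-2}\big((1-\theta)^{-k}-1\big)^2 .
\end{equation}
For given positive $\|C\|_2$, $\beta$, $\nu$ and $\theta$, the right side is the
supremum of the left side over all systems and perturbations with those values.
For $M=\infty$, the sum is finite if and only if $\nu+\theta<1$, and it then
equals
\[
\frac{\theta^2\,(1-\theta+\nu^2)}
{(1-\nu^2)\,(1-\theta-\nu^2)\,\big((1-\theta)^2-\nu^2\big)} .
\]
\end{theorem}

\begin{proof}
Sum the squares of \eqref{eq:kernel} to obtain \eqref{eq:optimal}. By
Lemma~\ref{lem:sharp}, the supremum is at least every finite partial sum of the
right side, so it equals the right side. The $k$th term of the sum is comparable
to $(\nu/(1-\theta))^{2k}$, which gives the criterion for convergence. The closed
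form follows by expanding the square and summing three geometric series.
\end{proof}

Since $(1-\theta)^{-k}-1\le k\theta(1-\theta)^{-k}$, these bounds contain
Theorem~\ref{thm:old}. Its two hypotheses have been replaced by the weaker
hypothesis $\kappa\|F\|_2<1$.

We now fix the system. Let $d$ be the distance in the $2$-norm from $A$ to the
set of real matrices that are not hyperbolic. For Hurwitz $A$ this is the real
stability radius \cite{HP}. Lemma~\ref{lem:upper} shows that $d\ge1/\kappa$. For
$0\le\varepsilon<d$, put
\[
\varrho_\varepsilon=\max_{\|F\|_2\le\varepsilon}\varrho(A+F).
\]
Multiplying a maximizing matrix $A+F$ by a number slightly less than one and
using \eqref{eq:scaling}, we find that
\begin{equation}\label{eq:strict}
\varrho_{\varepsilon'}>\varrho_\varepsilon\quad\text{whenever }
0\le\varepsilon<\varepsilon'<d\text{ and }\varrho_\varepsilon>0 .
\end{equation}

\begin{lemma}\label{lem:ball}
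Let $\varepsilon<d$ and $\eta>\varrho_\varepsilon$. There is a constant $c$ such
that $\htwo{H_k-\widetilde H_k}\le c\,k\,\eta^k\|F\|_2$ for all $k\ge1$ and all
$\|F\|_2\le\varepsilon$.
\end{lemma}

\begin{proof}
The ball is compact, so $\hinf{\widetilde\K^{-1}}$ is bounded on it. The
resolvent of $\T_{A+F}$ is bounded on the circle $|z|=\eta^2$, uniformly over the
ball. Cauchy's formula then gives $\|\T_{A+F}^l\|\le c_1\eta^{2l}$ for all $l$.
By Lemma~\ref{lem:gram},
\[
\htwo{\G_{A+F}^lY}\le c_2\eta^l\htwo{Y}
\]
for all $l\ge0$ and all $F$ in the ball. In particular,
$\htwo{X_j}\le c_2\beta\eta^{j-1}$.

The identity $\widetilde\K^{-1}-\K^{-1}=\widetilde\K^{-1}F\K^{-1}$ gives, by
induction on $k$,
\[
\widetilde X_k-X_k=\sum_{j=1}^k\G_{A+F}^{\,k-j}
\big(\widetilde\K^{-1}(s_j)FX_j\big).
\]
Each of the $k$ terms has norm at most
$c_2^2\beta\eta^{k-1}\hinf{\widetilde\K^{-1}}\|F\|_2$.
\end{proof}

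The next lemma shows that an arbitrarily small change of the state matrix makes
hidden modes visible in the transfer functions.

\begin{lemma}\label{lem:lower}
Let $B\ne0$ and $C\ne0$.
\begin{enumerate}
\item[(i)] For $Z$ in a dense set of hyperbolic matrices, the transfer functions
$H_k^Z$ of $(Z,N_j,B,C)$ satisfy $\htwo{H_k^Z}\ge c_Z\,\varrho(Z)^{k-1}$ for all
$k\ge2$, with $c_Z>0$.
\item[(ii)] Every real matrix that is not hyperbolic is a limit of real matrices
$Z$ with $\htwo{C(sI-Z)^{-1}B}=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b$ be a nonzero column of $B$. The determinant of
$[b,Zb,\ldots,Z^{n-1}b]$ is a nonzero polynomial in $Z$, and the same holds for
the observability determinant of a nonzero row of $C$. So the hyperbolic $Z$ for
which $(Z,B,C)$ is controllable and observable are dense. Fix one, let
$R=(i\omega I-Z)^{-1}$, and let $X_k^Z$ be defined as $X_k$ with $Z$ in place of
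$A$. The matrices
\[
\Gamma(X_1^Z)=\frac1{2\pi}\int_\R RBB^TR^*\,d\omega,\qquad
Q_C=\frac1{2\pi}\int_\R R^*C^TCR\,d\omega
\]
are positive definite. Indeed, $v^*RB\equiv0$ implies $v^*Z^lB=0$ for all $l$,
and so $v=0$; the argument for $Q_C$ is the same. Choose $a,a'>0$ with
$Q_C\succeq\frac{a}{2\pi}\int_\R R^*R\,d\omega$ and $\Gamma(X_1^Z)\succeq a'I$.
For $k\ge2$, Lemma~\ref{lem:gram} and \eqref{eq:positive} give
\begin{align*}
\htwo{H_k^Z}^2&=\tr\Big(Q_C\sum_jN_j\Gamma(X_{k-1}^Z)N_j^T\Big)
\ge a\tr\Gamma(X_k^Z)\\
&\ge aa'\tr\T_Z^{k-1}(I)\ge aa'\varrho(Z)^{2k-2}.
\end{align*}

(ii) In the real Schur form of the given matrix, choose a diagonal block with an
imaginary eigenvalue $i\omega_0$. Add $\delta I$ to every other diagonal block.
For small $\delta>0$ we obtain a matrix $Z_0$ for which $i\omega_0$ is a simple
eigenvalue. Let $v$ and $w$ be right and left eigenvectors with $w^*v=1$. For
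real invertible $U$, the residue of $C(sI-UZ_0U^{-1})^{-1}B$ at $i\omega_0$ is
\[
(CUv)(w^*U^{-1}B).
\]
Neither factor vanishes identically as a rational function of $U$. Hence both are
nonzero for some $U$ arbitrarily close to $I$. For $Z=UZ_0U^{-1}$, the transfer
function has a pole on the imaginary axis and so has infinite norm.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $A$ be hyperbolic, $B\ne0$ and $C\ne0$.
\begin{enumerate}
\item[(i)] For every finite $M$, the constant $\Lip_M(\varepsilon)$ is finite if
$\varepsilon<d$ and infinite if $\varepsilon>d$.
\item[(ii)] For $0<\varepsilon<d$,
\[
\lim_{M\to\infty}\Lip_M(\varepsilon)^{1/M}=\max\{1,\varrho_\varepsilon\}.
\]
\item[(iii)] For $0<\varepsilon<d$, the constant $\Lip_\infty(\varepsilon)$ is
finite if $\varrho_\varepsilon<1$ and infinite if $\varrho_\varepsilon>1$. The
equality $\varrho_\varepsilon=1$ holds for at most one $\varepsilon$.
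\item[(iv)] The second condition holds on some ball with a constant independent
of $M$ if and only if $\varrho(A)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\varepsilon<d$ and $\eta>\varrho_\varepsilon$, Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:lipupper}
\Lip_M(\varepsilon)^2\le c^2\sum_{k=1}^Mk^2\eta^{2k},
\end{equation}
with $c$ independent of $M$. This proves the finiteness claims in (i) and (iii).
It also shows that the upper limit in (ii) is at most
$\max\{1,\varrho_\varepsilon\}$.

If $\varepsilon>d$, the open ball of radius $\varepsilon$ about $A$ contains a
matrix that is not hyperbolic. By Lemma~\ref{lem:lower}(ii), it contains a matrix
$A+F$ with $\htwo{\widetilde H_1}=\infty$. Since $\htwo{H_1}<\infty$, this
completes (i).

We turn to the lower limit in (ii). The derivative of $\widetilde H_1(0)$ at
$F=0$ is the map $F\mapsto CA^{-1}FA^{-1}B$, which is not zero. Hence
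$\Lip_M(\varepsilon)\ge\Lip_1(\varepsilon)>0$, and the lower limit is at least
one. Now suppose that $\varrho_\varepsilon>1$. By \eqref{eq:strict},
$\varrho_\varepsilon>\varrho(A)$. Take any $\eta$ with
\[
\max\{1,\varrho(A)\}<\eta<\varrho_\varepsilon .
\]
By continuity of $\varrho$ and Lemma~\ref{lem:lower}(i), there is an $F$ with
$0<\|F\|_2<\varepsilon$ such that $\htwo{\widetilde H_k}\ge c'\eta^k$ for all
$k\ge2$. On the other hand, Lemma~\ref{lem:gram} and $\eta>\varrho(A)$ give
$\htwo{H_k}=o(\eta^k)$. So
$\Lip_k(\varepsilon)\ge c'\eta^k/(2\varepsilon)$ for large $k$. Letting $\eta$
increase to $\varrho_\varepsilon$ proves (ii). It also proves that
$\Lip_\infty(\varepsilon)=\infty$ when $\varrho_\varepsilon>1$. The last claim in
(iii) follows from \eqref{eq:strict}.

If $\varrho(A)<1$, then $\varrho_\varepsilon<1$ for small $\varepsilon$ by
continuity. If $\varrho(A)\ge1$, then $\varrho_\varepsilon>1$ for every
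$\varepsilon\in(0,d)$ by \eqref{eq:strict}. Thus (iv) follows from (iii).
\end{proof}

The thresholds and the growth rate do not depend on $B$ or $C$. For example, let
$A=-2I_2$, $N_1=\diag(0,3)$ and $B=C^T=e_1$. Then $\kappa=1/2$, so
Theorem~\ref{thm:old} applies, and $H_k=0$ for all $k\ge2$. Nevertheless
$\varrho(A)=3/2$. On every ball, the constant grows faster than $(3/2)^M$, and
the second condition fails for the untruncated system.

\section{Satisfying the First Condition with an Arbitrary Solver}
\label{sec:first}

An \emph{inexact run with tolerance $\tau$} is a run of Algorithm~1 in which each
linear equation is replaced by the same equation with an arbitrary real residual
of Frobenius norm at most $\tau$. All other operations are exact. If the
equations are solved after diagonalizing $\check A$, the residuals are measured
after transforming back. We impose no orthogonality on them.

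We call the run of length $L$ \emph{backward stable} if there are $c,\tau_0>0$
with the following property. For every inexact run of $L$ steps with tolerance
$\tau\le\tau_0$, there is an $F$ with $\|F\|_2\le c\tau$ such that $L$ exact
steps for $A+F$, started from the same guess $g_0$, give the same reduced system
up to a change of basis. The perturbation changes every intermediate guess, so
it cannot be constructed one step at a time. We instead solve for it from the
final subspaces.

The ranges of $V$ and $W$ are encoded by the projector
\[
P=V(W^TV)^{-1}W^T .
\]
Projectors of rank $r$ form a smooth manifold. Its tangent space at $P$ is
\[
T_P=\{G\in\R^{n\times n}: PGP=0,\ (I-P)G(I-P)=0\},
\]
and $\pi_PG=PG(I-P)+(I-P)GP$ is a projection onto $T_P$. Every matrix in $T_P$
has rank at most $2r$. Moreover,
\begin{equation}\label{eq:invisible}
F\in T_P\quad\Longrightarrow\quad W^TFV=0 ,
\end{equation}
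so such an $F$ does not change the reduced system obtained from $P$.

A similarity transformation of the guess multiplies $V$ and $W$ on the right by
invertible matrices, and hence does not change $P$. The exact iteration for
$A+F$ can therefore be written as
\[
P_{l+1}(F)=\Phi(P_l(F),F),
\]
where $P_1(F)$ is computed from $g_0$. The map $\Phi$ is smooth wherever the step
is defined. We write $\widehat P_l$ for the projectors of an inexact run.

A fixed point $P_*=\Phi(P_*,0)$ is \emph{attracting} if $\partial_P\Phi(P_*,0)$
has spectral radius less than one. It is \emph{regular} if the map
\[
J_*=\partial_F\Phi(P_*,0)\big|_{T_{P_*}}:\ T_{P_*}\to T_{P_*}
\]
is invertible. We first estimate the forward error (Lemma~\ref{lem:forward}),
then convert it into a backward error (Lemma~\ref{lem:correct}), and then give
criteria for regularity (Lemma~\ref{lem:regular}).

\begin{lemma}\label{lem:forward}
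Suppose that the step is defined at $(P',0)$. For $P$ near $P'$ and small $\tau$,
every inexact step from $P$ is defined and returns a projector within $c\tau$ of
$\Phi(P,0)$, with $c$ independent of $P$. If the exact run of length $L$ is
defined, then $\|\widehat P_L-P_L(0)\|_2\le c_L\tau$ for small $\tau$.
\end{lemma}

\begin{proof}
The guess is determined by $P$ up to an orthogonal similarity, which does not
affect Frobenius norms. So the norms of $\Sy^{-1}$ and $\Nn$ are bounded for $P$
near $P'$. The error $\delta_k$ in $V_k$ satisfies
$\delta_k\le\|\Sy^{-1}\|(\|\Nn\|\delta_{k-1}+\tau)$, with $\delta_0=0$. For
$M=\infty$, the error in $V$ is at most $\|(\Sy-\Nn)^{-1}\|\tau$. The same bounds
hold for $W$, and the projector is a smooth function of $(V,W)$. This proves the
first claim, and the same argument applies to the step from $g_0$. The second
claim follows by induction on $L$, since $\Phi$ is locally Lipschitz.
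\end{proof}

Near a projector $P_*$ we use the chart $\chi(P)=\pi_{P_*}(P-P_*)$. It takes
values in $T_*=T_{P_*}$, and its derivative at $P_*$ is the identity.

\begin{lemma}\label{lem:correct}
Let $D:\R^{n\times n}\to T_*$ be linear, with invertible restriction $D_*$ to
$T_*$. There are $\delta,c>0$, depending only on $P_*$ and $D$, with the
following property. Let $f$ be a $C^1$ map from a ball $\|F\|_2\le\alpha$ into
the domain of $\chi$, with $\|(\chi\circ f)'(F)-D\|\le\delta$ on that ball. Let
$\widehat P$ be a projector of rank $r$ with
\[
\|\widehat P-P_*\|_2\le\delta,\qquad \|\widehat P-f(0)\|_2\le\alpha/c .
\]
Then $f(F)=\widehat P$ for some $F\in T_{\widehat P}$ with
$\|F\|_2\le c\|\widehat P-f(0)\|_2$.
\end{lemma}

\begin{proof}
Put $c=4\|D_*^{-1}\|\,\|\pi_{P_*}\|$. For $G\in T_*$, let
\[
u(G)=\chi\big(f(\pi_{\widehat P}G)\big)-\chi(\widehat P).
\]
As $\widehat P\to P_*$, the restriction of $\pi_{\widehat P}$ to $T_*$ tends to
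the inclusion map. So for sufficiently small $\delta$, the projector
$\widehat P$ lies in the domain of $\chi$, we have
$\|\pi_{\widehat P}G\|_2\le2\|G\|_2$, and
\[
\|u'(G)-D_*\|\le\frac1{2\|D_*^{-1}\|}\qquad\text{for }\|G\|_2\le\alpha/2 .
\]
Hence $G\mapsto G-D_*^{-1}u(G)$ has Lipschitz constant at most $1/2$ there. Let
$a=\frac c2\|\widehat P-f(0)\|_2\le\alpha/2$. Since
$\|D_*^{-1}u(0)\|_2\le a/2$, the map sends the ball of radius $a$ into itself.
Its fixed point $G$ satisfies $u(G)=0$. Take $F=\pi_{\widehat P}G$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $P_*$ be a fixed point whose reduced system is mean-square stable.
\begin{enumerate}
\item[(i)] If $M=\infty$, or if all $N_j$ vanish, then $P_*$ is regular.
\item[(ii)] Suppose that $P_*$ is an attracting fixed point for $M=\infty$ and
that $\zeta$ is mean-square stable. Then, for all sufficiently large finite $M$,
TBIRKA has a regular attracting fixed point, and these points tend to $P_*$.
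\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $P_*=V_rW_r^T$, with bases now normalized by $W_r^TV_r=I$. Take as
guess the reduced system $(A_r,N_{r,j},B_r,C_r)$ in these bases. Let $F\in T_*$
satisfy $J_*F=0$. By \eqref{eq:invisible}, the guess is unchanged when $A$ is
replaced by $A+tF$. In both cases of (i), differentiation at $t=0$ gives
\[
(\Sy-\Nn)\dot V=FV,\qquad(\Sy-\Nn)^*\dot W=F^TW .
\]
Differentiating $PV=V$ and using $\dot P=J_*F=0$, we find that $\dot V=V_rX$ for
some $X\in\R^{r\times r}$. Therefore
\[
0=W_r^TFV=-A_rX-XA_r^T-\sum_jN_{r,j}XN_{r,j}^T .
\]
The operator on the right is invertible, by mean-square stability. Hence $X=0$,
so $FV=0$ and $FP_*=0$. The same argument with the adjoint operator gives
$P_*F=0$. Thus $F=\pi_{P_*}F=0$.

(ii) Form the operator $\T$ for the direct sum of $\zeta$ and the reduced system.
Its action on the off-diagonal $n\times r$ block is $\Sy^{-1}\Nn$. The matrix
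$\T^l(I)$ is block diagonal, and both blocks tend to zero by mean-square
stability. By \eqref{eq:positive}, $\T^l\to0$. So $\Sy^{-1}\Nn$ has spectral
radius less than one, and so does $(\Sy^*)^{-1}\Nn^*$.

The matrices $V$ and $W$ of TBIRKA are partial sums of the Neumann series for
those of BIRKA. These series converge uniformly near $(P_*,0)$, together with
their first derivatives. Hence the TBIRKA maps $\Phi$ converge in $C^1$ to the
BIRKA map near that point. In a suitable norm in the chart, the BIRKA map is a
contraction of each small closed ball about $P_*$ into its interior. The same is
then true of the TBIRKA map for large $M$. This gives attracting fixed points
that tend to $P_*$. They are regular for large $M$ by (i) and continuity.
\end{proof}

\begin{theorem}\label{thm:run}
Fix the dimensions, with $1\le r<n$, and fix $1\le M\le\infty$.
\begin{enumerate}
\item[(i)] For each $L\ge1$ there is a nonzero polynomial in the entries of
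$A,N_j,B,C$ and $g_0$ such that, outside its zero set, the run of length $L$ is
defined and backward stable.
\item[(ii)] Suppose that the exact run is defined at every step and converges to
a regular attracting fixed point. Then there is an $L_0$ such that the runs of
all lengths $L\ge L_0$ are backward stable with the same $c$ and $\tau_0$.
\end{enumerate}
In both cases $F$ can be chosen with rank at most $2r$. If $A$ is hyperbolic, and
either $M<\infty$ or $\varrho(A)<1$, then also
$\htwo{\zeta^M-\widetilde\zeta^M}\le c'\tau$ for small $\tau$.
\end{theorem}

\begin{proof}
It is enough to find $F\in T_{\widehat P_L}$ with $P_L(F)=\widehat P_L$ and
$\|F\|_2\le c\tau$. The two reduced systems then agree by \eqref{eq:invisible},
the rank is at most $2r$, and the last assertion follows from
\eqref{eq:lipupper}.

(i) Suppose that the exact run is defined, and let $P=P_L(0)$ and $D=P_L'(0)$. If
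$D$ is invertible on $T_P$, then Lemmas~\ref{lem:forward} and~\ref{lem:correct},
with $P_*=P$, $f=P_L$ and small $\alpha$, give the required $F$.

Using $V$ and $W$ themselves as bases changes no projector and makes each step a
rational map. So the inputs for which $L$ steps are defined form a Zariski open
set, on which $P$ and $D$ are rational functions without poles. Since $D$ takes
values in $T_P$, it is invertible on $T_P$ exactly when the linear map
\[
G\mapsto D\pi_PG+G-\pi_PG
\]
of $\R^{n\times n}$ has nonzero determinant. This determinant is a rational
function of the input. It therefore suffices to exhibit one input at which it is
defined and nonzero.

Take $A=-\diag(1,\ldots,n)$ and all $N_j=0$. Let the first columns of $B$ and
$C^T$ equal $e_1+\cdots+e_r$, and let their other columns vanish. Let
$P_*=\diag(I_r,0)$, and let $g_0$ be the corresponding reduced system. In the
first step, the last $n-r$ rows of $V$ and $W$ vanish, and the first $r$ rows
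form the invertible Cauchy matrix $(1/(i+j))$. Hence $P_l(0)=P_*$ for all $l$.

For every guess near $g_0$, the last $n-r$ rows of $V$ and $W$ still vanish,
because they satisfy decoupled homogeneous equations. So $\Phi(P,0)=P_*$ for all
$P$ near $P_*$, and $\partial_P\Phi(P_*,0)=0$. By the chain rule and
\eqref{eq:invisible}, the restriction of $D$ to $T_*$ is $J_*$. This is
invertible by Lemma~\ref{lem:regular}(i).

(ii) We work in the chart at the limit $P_*$. Choose a norm on $T_*$, a number
$\lambda<1$, a closed ball $\mathcal B$ of radius $a$ about $P_*$, and
$\alpha>0$, such that for $\|F\|_2\le\alpha$ the map $\Phi(\cdot,F)$ sends
$\mathcal B$ into itself and satisfies $\|\partial_P\Phi\|\le\lambda$ on it. Take
$\mathcal B$ small enough for Lemma~\ref{lem:forward} to apply on it. Choose
$l_0$ such that $P_l(0)$ is within $a/2$ of $P_*$ for all $l\ge l_0$. After
decreasing $\alpha$, the projector $P_{l_0}(F)$ is defined and lies in
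$\mathcal B$ for all $\|F\|_2\le\alpha$.

By the contraction principle, $P_l(F)$ converges uniformly in $F$ to a continuous
limit $P_\infty(F)$, with $P_\infty(0)=P_*$. The derivatives $D_l(F)=P_l'(F)$
satisfy
\[
D_{l+1}(F)=\partial_P\Phi(P_l(F),F)\,D_l(F)+\partial_F\Phi(P_l(F),F).
\]
The two coefficients converge uniformly, and the first has norm at most
$\lambda$. Hence $D_l(F)$ converges uniformly to the continuous function
\[
D_\infty(F)=(I-\partial_P\Phi)^{-1}\partial_F\Phi\,\big|_{(P_\infty(F),F)} .
\]
The restriction of $D=D_\infty(0)$ to $T_*$ is
$(I-\partial_P\Phi(P_*,0))^{-1}J_*$, which is invertible. Let $\delta$ be given
by Lemma~\ref{lem:correct} for this $D$. Decrease $\alpha$ again and choose
$L_0\ge l_0$ so that, for all $L\ge L_0$ and $\|F\|_2\le\alpha$,
\[
\|D_L(F)-D\|\le\delta,\qquad\|P_L(0)-P_*\|_2\le\delta/2 .
\]

Finally, let $\epsilon_l$ be the distance in the chart between $\widehat P_l$ and
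$P_l(0)$. By Lemma~\ref{lem:forward}, $\epsilon_{l_0}\le c_1\tau$, and
$\epsilon_{l+1}\le\lambda\epsilon_l+c_2\tau$ for $l\ge l_0$ as long as
$\widehat P_l\in\mathcal B$. Put $c_3=\max\{c_1,c_2/(1-\lambda)\}$. If
$c_3\tau\le a/2$, induction shows that $\epsilon_l\le c_3\tau$ and
$\widehat P_l\in\mathcal B$ for all $l\ge l_0$. So for $\tau$ below a bound
independent of $L$, Lemma~\ref{lem:correct} applies to $f=P_L$ and
$\widehat P_L$. The constant it gives is independent of $L$.
\end{proof}

By Lemma~\ref{lem:regular}(i), the regularity hypothesis in
Theorem~\ref{thm:run}(ii) is automatic for BIRKA whenever the limiting reduced
system is mean-square stable. The exceptional set in Theorem~\ref{thm:run}(i)
has measure zero, but it cannot be omitted.

\begin{example}\label{ex:sqrt}
Let $n=2$, $r=m=p=1$, $M=2$ and $L=1$. Take
\[
A=-2I,\quad N_1=\sqrt2\,I,\quad B=C^T=e_1,\qquad
g_0=(-2,\ -\sqrt2,\ 1,\ 1).
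\]
Both systems are mean-square stable. We have $\Sy=4I$ and $\Nn=-2I$. With
$R=(4I-F)^{-1}$, the exact step for $A+F$ gives
\[
V=(R-2R^2)e_1=\tfrac18e_1-2\big(R-\tfrac14I\big)^2e_1
=\tfrac18e_1+\mathcal{O}(\|F\|_2^2),
\]
and the same estimate holds for $W$. The number $C_rB_r$ is independent of the
basis of the reduced system. In terms of the entries of $V$ and $W$, it equals
\[
e_1^TPe_1=\frac{v_1w_1}{v_1w_1+v_2w_2}=1+\mathcal{O}(\|F\|_2^4).
\]

Now let $z=(\cos\varphi,\sin\varphi)^T$, with $\tau=\sin\varphi$ small and
positive. Solve all four equations for $F=0$ by Galerkin projection onto the span
of $z$. This gives
\[
\widehat V_1=\widehat W_1=\tfrac14(\cos\varphi)z,\qquad
\widehat V_2=\widehat W_2=-\tfrac18(\cos\varphi)z .
\]
The residuals are $(\cos\varphi)z-e_1$ and $0$. They have norm at most $\tau$,
and they are orthogonal to every computed vector. However, $\widehat P_1=zz^T$,
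so the computed system has $C_rB_r=1-\tau^2$. Any $F$ that reproduces it must
therefore satisfy $\|F\|_2\ge c\sqrt\tau$.
\end{example}

The example satisfies the orthogonality conditions of \cite[Theorem 5]{CA19},
which makes no claim about the size of $F$. Thus those conditions do not imply a
backward error of order $\tau$. By Theorem~\ref{thm:run}(i), they are not needed
for almost every input.

\section{Conclusions \& Future Work}\label{sec:conclusions}

For hyperbolic $A$ and nonzero $B$ and $C$, the second condition of backward
stability is governed by two quantities. The distance $d$ to a matrix with an
imaginary eigenvalue is the threshold for every finite truncation. The number
$\varrho_\varepsilon$ determines how fast the constant grows with the truncation
index, and it separates bounded from unbounded constants. When
$\kappa\|F\|_2<1$, the exact worst-case error is given by \eqref{eq:optimal}.

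The first condition holds for a whole run of any fixed length, for almost every
input and for any solver with sufficiently small residuals. The constant is
uniform over long runs that converge to a regular attracting fixed point.

Three questions remain. First, Theorem~\ref{thm:iff} does not decide the boundary
cases $\varepsilon=d$ and $\varrho_\varepsilon=1$. Second, the constants in
Theorem~\ref{thm:run} depend on the input and are not explicit; computable
estimates would give a stopping rule for the inner solver. Third, for a given
small $M\ge2$, regularity of the fixed point remains a hypothesis. We do not know
whether it holds at every attracting fixed point of almost every system.

\begin{thebibliography}{99}

\bibitem{BDG} C. Beattie, Z. Drma\v{c} and S. Gugercin,
\emph{Revisiting IRKA: Connections with pole placement and backward stability},
arXiv:1911.05804 (2019).

\bibitem{BGW} C. Beattie, S. Gugercin and S. Wyatt,
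\emph{Inexact solves in interpolatory model reduction},
Linear Algebra Appl. 436 (2012), 2916--2943.

\bibitem{BB} P. Benner and T. Breiten,
\emph{Interpolation-based $\mathcal H_2$-model reduction of bilinear control
systems}, SIAM J. Matrix Anal. Appl. 33 (2012), 859--885.

\bibitem{CA18} R. Choudhary and K. Ahuja,
\emph{Stability analysis of bilinear iterative rational Krylov algorithm},
Linear Algebra Appl. 538 (2018), 56--88; arXiv:1603.06254.

\bibitem{CA19} R. Choudhary and K. Ahuja,
\emph{Inexact linear solves in model reduction of bilinear dynamical systems},
arXiv:1903.01143 (2019). A journal version appeared in IEEE Access 7 (2019).
Our statements about this paper refer to the arXiv version.

\bibitem{Damm} T. Damm,
\emph{Rational Matrix Equations in Stochastic Control},
Lecture Notes in Control and Information Sciences 297, Springer, 2004.

\bibitem{FG} G. Flagg and S. Gugercin,
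\emph{Multipoint Volterra series interpolation and $\mathcal H_2$ optimal model
reduction of bilinear systems}, SIAM J. Matrix Anal. Appl. 36 (2015), 549--579.

\bibitem{GAB} S. Gugercin, A. C. Antoulas and C. Beattie,
\emph{$\mathcal H_2$ model reduction for large-scale linear dynamical systems},
SIAM J. Matrix Anal. Appl. 30 (2008), 609--638.

\bibitem{HP} D. Hinrichsen and A. J. Pritchard,
\emph{Stability radii of linear systems},
Systems Control Lett. 7 (1986), 1--10.

\bibitem{TB} L. N. Trefethen and D. Bau,
\emph{Numerical Linear Algebra}, SIAM, 1997.

\bibitem{ZL} L. Zhang and J. Lam,
\emph{On $H_2$ model reduction of bilinear systems},
Automatica 38 (2002), 205--216.

\end{thebibliography}
\end{document}
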